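\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}_\star}
\newcommand{\gtr}{g_{\mathrm{tr}}}
\newcommand{\Str}{\Sigma_{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Sharp Oracle Inequalities for Data-Regularized Post-Training}}
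\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-regularized post-training projects a noisy target gradient onto a feasible set built from training data. Hu, Liu, Mao and Ma bound the excess error of this update by $4\cV+4\sqrt{\cB\cV}$, where $\cB$ is the bias of the set and $\cV$ is its exposed variance. Under the same hypotheses we prove the bound $\cV+\min\{\cV,\cN\}+2\sqrt{\cN\cR}$. Here $\cN\le\cB+\cV$ measures the non-convexity of the set, and $\cR\le\cV$ measures the noise that can be inferred from the position of the set relative to the noisy gradient. Equality is attained for every admissible value of the four quantities. For subset updates we remove the bias from the bound altogether and prove a matching lower bound. With isotropic Gaussian gradients of unit variance in dimension $d\ge Pn$, $P$ equal groups, $m$ target samples and half of $n$ candidates kept, the worst-case excess error has order $\min\{\sqrt{Pd/m},\sqrt{Pnd}/m\}$. Finally, in terms of the relative bias $\rho$ and the relative exposed variance $\omega$, we weaken the convergence condition from $\sqrt\rho+2\sqrt\omega<1$ to $\rho+\omega<1$ for a suitable constant step size. This threshold and the small-step error floor are both optimal.
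\end{abstract}

\section{Introduction}

\emph{Post-training} of a language model often has to combine a few examples of the target task with a large pool of loosely related data. The target examples give an unbiased but noisy gradient, and the pool gives stable directions that may point elsewhere. The Dr.\ Post-Training framework of Hu, Liu, Mao and Ma~\cite{hu} combines the two by projection. The training batch defines a feasible set $U_t$, and the update $u_t$ is a point of $U_t$ nearest to the target-batch gradient. Choosing a subset of training examples, globally or for each layer, is a special case.

The main theorem of that work, the \emph{noisy projection oracle inequality} \cite[Theorem~3.4]{hu}, states that for every closed feasible set
\begin{equation}\label{eq:old}
\MSE(u_t)\le \cB+4\cV+4\sqrt{\cB\cV}.
\end{equation}
The bias $\cB$ is the mean squared distance from the true target gradient to $U_t$. The exposed variance $\cV$ is the energy of the target noise in the directions spanned by differences of feasible updates.

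The cross term in \eqref{eq:old} governs what the theorem predicts. It makes the cost of noise grow with the mismatch between the two distributions. It limits the rate in the target batch size $m$ to $1/\sqrt m$. It also enters the condition under which training is guaranteed to converge. Convex sets are known to need no cross term~\cite{bellec}, but the feasible sets of data selection are discrete.

In this work we identify the cross term exactly, without changing the update. Both of its factors can be reduced. The bias is replaced by a \emph{convexity gap}, which vanishes for convex sets. The exposed variance is replaced by a \emph{revealed variance}, which is small when the randomness of the training batch hides the target noise. Our contributions are:
\begin{itemize}[leftmargin=*]
\item \textbf{Oracle inequality.} We strengthen \eqref{eq:old} under its own hypotheses to a bound that is attained for all admissible parameter values (Theorem~\ref{thm:main}). It contains both the convex-set bound and the best possible bound in terms of $\cB$ and $\cV$ alone.
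\item \textbf{Subset updates.} We bound the excess error independently of the mismatch, at rate $1/m$ when the training gradients have a regular law. A lower bound shows that the dependence on $m$, the number of candidates, the dimension and the number of groups is optimal (Theorem~\ref{thm:subset}).
\item \textbf{Convergence.} We determine the optimal coverage threshold and the optimal small-step error floor for the iterated update (Theorem~\ref{thm:traj}).
\end{itemize}

\section{Related Work}

\subsection{Least Squares over Convex and Non-Convex Sets}
The projected update is a constrained least squares estimator with a random constraint. For convex constraints, Bellec~\cite[Proposition~2.1]{bellec} proves an inequality that implies $\MSE\le\cB+\cV$. We use his argument as one step. For a fixed non-convex set and Gaussian noise, Hansen and Sokol~\cite{hansen} represent the extra degrees of freedom through a convex potential, which we also use. Janson, Fithian and Hastie~\cite{janson} show that these degrees of freedom can be arbitrarily large. Our convexity gap is a local version of Cassels' effective variance~\cite{cassels,fmmz}.

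For a fixed finite dictionary, rules that select one element have a slow worst-case rate~\cite{rt}. Exponential weighting and $Q$-aggregation attain the fast rate~\cite{lb,drz}, but they return mixtures, which lie outside a discrete feasible set. Our results concern the projection itself.

\subsection{Randomness in Selection}
That randomness regularizes a discrete minimizer is an old idea. It appears in dithered quantization~\cite{zf}, in smoothed analysis~\cite{bv} and in perturbation methods for online learning~\cite{alst}. In our setting nothing is injected, since the randomness comes from the training batch. We borrow three tools: the mutual-information argument of Russo and Zou~\cite{rz}, Tweedie's formula~\cite{efron}, and the sub-Gaussian comparison theorem of van Handel~\cite{vh}. The last builds on work of Talagrand and of J.~Liu; see also~\cite{st}.

\subsection{Convergence with Selected or Biased Gradients}
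Analyses of gradient matching usually insert a bound on the matching error into a descent argument~\cite{craig,chen}, and \cite[Theorem~3.5]{hu} does this with \eqref{eq:old}. The theory of biased stochastic gradients treats the mean error and the fluctuation separately~\cite{as}. We follow the latter approach. The additional ingredient is a bound on the mean error of the projection that has no cross term.

\section{A Sharp Bias--Variance Analysis of the Projected Update}\label{sec:main}

We recall the setting in Section~\ref{sec:setup} and state the oracle inequality in Section~\ref{sec:oracle}. Sections~\ref{sec:subset} and~\ref{sec:traj} treat subset updates and convergence. All proofs are in Appendix~\ref{app}.

\subsection{Problem Setup}\label{sec:setup}
We use the model of~\cite{hu}. The iterates are $\theta_{t+1}=\theta_t-\eta_tu_t\in\R^d$, the target loss is $\cL$, and $g_\star=\nabla\cL(\theta_t)$. Each step draws two fresh, independent batches. The training batch gives i.i.d.\ gradients $g_1,\dots,g_n$ with mean $\gtr$ and covariance $\Str$. The target batch gives the average $\hat g_\star=g_\star+\xi$ of $m$ i.i.d.\ gradients with mean $g_\star$ and covariance $\Sigma_\star$. The training batch determines a nonempty closed set $U_t$, and
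\[
u_t\in\operatorname*{arg\,min}_{u\in U_t}\|u-\hat g_\star\|^2 .
\]
Unless stated otherwise, ties may be broken in any measurable way.

\paragraph{Notation.} In one-step statements, expectations are conditional on $\theta_t$. Let $D_t=\operatorname{span}(U_t-U_t)$ and $\zeta=\Proj_{D_t}\xi$. The bias, the exposed variance, the error and the excess error are
\[
\cB=\E\dist(g_\star,U_t)^2,\quad \cV=\E\|\zeta\|^2,\quad \MSE(u_t)=\E\|u_t-g_\star\|^2,\quad \cE=\MSE(u_t)-\cB .
\]
We take $\cB$ to be finite. The following assumption of~\cite{hu} is used only where stated.

\begin{assumption}[Sub-Gaussian noise]\label{ass:sg}
For some $\sigma>0$ and all $v\in\R^d$, $\E e^{\ip{v}{\xi}}\le e^{\sigma^2\|v\|^2/(2m)}$.
\end{assumption}

\subsection{The Sharp Oracle Inequality}\label{sec:oracle}

\paragraph{Two quantities behind the cross term.} Let $K_t$ be the closed convex hull of $U_t$. Let $\mathcal X_t$ be the $\sigma$-algebra generated by the translated set $U_t-\hat g_\star$ and the residual $u_t-\hat g_\star$. (The residual adds information only when there is a tie.) We define the \emph{convexity gap} and the \emph{revealed variance} by
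\[
\cN=\E\big[\dist(\hat g_\star,U_t)^2-\dist(\hat g_\star,K_t)^2\big],
\qquad
\cR=\E\big\|\E[\zeta\mid\mathcal X_t]\big\|^2 .
\]

\begin{quote}
\textbf{Intuition:} Projecting onto $U_t$ amounts to a stable projection onto $K_t$ followed by a jump to $U_t$. The jump has mean square at most $\cN$. It is determined by $\mathcal X_t$, so it can correlate only with the part of the noise that $\mathcal X_t$ reveals.
\end{quote}

\begin{theorem}[Sharp noisy projection oracle inequality]\label{thm:main}
For every nonempty closed feasible set determined by the training batch, $0\le\cN\le\cB+\cV$, $0\le\cR\le\cV$, and
\begin{equation}\label{eq:main}
\cE\le \cV+\min\{\cV,\cN\}+2\sqrt{\cN\cR}.
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Optimality.} For all nonnegative $B,V,N,R$ with $N\le B+V$ and $R\le V$, there is an instance with $d=4$, $m=1$ and $(\cB,\cV,\cN,\cR)=(B,V,N,R)$ in which \eqref{eq:main} is an equality.
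\item \textbf{Two-parameter form.} We always have $\sqrt{\MSE(u_t)}\le\sqrt{\cB+\cV}+\sqrt{\cV}$. For any values of $\cB$ and $\cV$, equality is attained by some closed set, and is approached by the sets $U_t=\{g_1,\dots,g_n\}$.
\end{enumerate}
\end{theorem}

Part (ii) is already strictly stronger than \eqref{eq:old} whenever $\cB\cV>0$. The full inequality can be stronger by an unbounded factor in the excess error, for two separate reasons.

First, $\cN$ is bounded by the shape of the set, however far the set is from $g_\star$. If $U_t$ is compact and $Y$ is a random point of $U_t$ with mean $\Proj_{K_t}y$, then
\[
\dist(y,U_t)^2\le\E_Y\|Y-y\|^2=\dist(y,K_t)^2+\tr\Cov(Y).
\]
Thus $\cN$ is at most the expected variance needed to round a point of $K_t$ to $U_t$ without bias. For convex sets $\cN=0$, and \eqref{eq:main} becomes $\cE\le\cV$.

Second, $\cR$ can be of lower order than $\cV$. Call $\Gamma\succeq0$ a \emph{Gaussian component} of the training gradients if $g_i$ has the law of $a_i+z_i$, with $z_i\sim N(0,\Gamma)$ independent of $a_i$. The choice $\Gamma=0$ is always allowed, and Gaussian gradients allow $\Gamma=\Str$.

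\begin{proposition}[Revealed variance is of second order]\label{prop:revealed}
Suppose that $U_t-\hat g_\star$ and $u_t-\hat g_\star$ are functions of $(g_i-\hat g_\star)_{i\le n}$. Under Assumption~\ref{ass:sg}, every Gaussian component $\Gamma\succ0$ gives $\cR\le n\sigma^2\tr(\Gamma^{-1}\Sigma_\star)/m^2$. Hence $\cE=O(1/m)$ for any value of the bias.
\end{proposition}

\subsection{Instantiation for Subset Updates}\label{sec:subset}
Partition the coordinates into $P$ groups of sizes $d_1,\dots,d_P$. A superscript $(p)$ denotes the subvector or diagonal block of group $p$. The \emph{Group-Wise Subset Update} of~\cite{hu} uses
\[
U_t=\prod_{p=1}^P\Big\{\frac1k\sum_{i\in S}g_i^{(p)}:\ S\subseteq[n],\ |S|=k\Big\},
\]
and $P=1$ gives their \emph{Global Subset Update}. Proposition~\ref{prop:revealed} applies when ties are broken by a fixed order on subsets. Using the structure of these sets, we can go further and find the exact order of the excess error.

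We define a dimension parameter $J_p$ in either of two ways. For any Gaussian component $\Gamma$, we may take
\begin{equation}\label{eq:J1}
J_p=\tr\Big[\Str^{(p)}\big(\Gamma^{(p)}+\tfrac{n\sigma^2}{m}I\big)^{-1}\Big].
\end{equation}
Alternatively, suppose $g_1^{(p)}$ has a positive $C^1$ density $f$ whose score $\psi=\nabla\log f(g_1^{(p)})$ is square integrable. Then we may take
\begin{equation}\label{eq:J2}
J_p=\tr\big(\Str^{(p)}\,\E\psi\psi^\top\big)+\tfrac1n\Var\ip{g_1^{(p)}-\gtr^{(p)}}{\psi}.
\end{equation}
For Gaussian gradients with any covariance, \eqref{eq:J1} with $\Gamma=\Str$ is at most $\operatorname{rank}\Str^{(p)}$. The quantity \eqref{eq:J2} is invariant under invertible affine maps, and is $O(d_p)$ for i.i.d.\ logistic coordinates, for example. Below, $c_0$ is the universal constant of Lemma~\ref{lem:vh}.

\begin{theorem}[Excess error of subset updates]\label{thm:subset}
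The Group-Wise Subset Update satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Second moments only.} For every $g_\star$,
\[
\cE\le2\sqrt{\frac{n/k-1}{m}}\ \sum_{p=1}^P\sqrt{\tr\big(\Str^{(p)}\Sigma_\star^{(p)}\big)} .
\]
\item \textbf{Fast rate.} Under Assumption~\ref{ass:sg}, for every $g_\star$,
\[
\cE\le\frac{8c_0^2\sigma^2}{m}\sqrt{n(n/k-1)}\ \sum_{p=1}^P\sqrt{J_p}.
\]
\item \textbf{Matching lower bound.} Let $g_i\sim N(\gtr,\tau^2I)$ and $\xi\sim N(0,\sigma^2I/m)$. Let $n$ be even, $k=n/2$, and $d_p\ge n$ for all $p$. There are universal constants $c,C>0$ such that
\[
c\le\frac{\cE}{\min\{\tau\sigma/\sqrt m,\ \sigma^2\sqrt n/m\}\sum_p\sqrt{d_p}}\le C .
\]
The upper bound holds for every $g_\star$. The lower bound holds whenever, for all $p$,
\[
\frac{\sigma^2}{m}\le\frac{\|g_\star^{(p)}-\gtr^{(p)}\|^2}{d_p}\le\frac{\sigma^2}{m}+\frac{\tau^2}{n}.
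\]
\end{enumerate}
\end{theorem}

Neither upper bound involves the bias or the mismatch $g_\star-\gtr$. Part (i) also improves the finite-class bound in \cite[Appendix~B]{hu}. Under Assumption~\ref{ass:sg} with $\|g_i\|\le G$ and $k=n/2$, that bound has order $G\sigma P\sqrt{n/m}$. Part (i) and Cauchy--Schwarz give $2G\sigma\sqrt{P/m}$, which is smaller by a factor of order $\sqrt{Pn}$.

\subsection{Convergence along the Trajectory}\label{sec:traj}
Let $\theta_0$ and the step sizes be deterministic. Write $g_{\star,t}=\nabla\cL(\theta_t)$, $\Lambda_T=\sum_{t<T}\eta_t$ and $\Delta_t=\E\cL(\theta_t)-\inf\cL$. We keep the two assumptions of \cite[Theorem~3.5]{hu}.

\begin{assumption}[Smoothness]\label{ass:smooth}
$\cL$ is $\beta$-smooth and bounded below.
\end{assumption}

\begin{assumption}[Coverage]\label{ass:cover}
For constants $\rho\in[0,1)$, $\omega\ge0$ and deterministic $b_t,\varsigma_t\ge0$, step $t$ almost surely has $\cB\le\rho\|g_{\star,t}\|^2+b_t^2$ and $\cV\le\omega\|g_{\star,t}\|^2+\varsigma_t^2$.
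\end{assumption}

The cross term belongs to the fluctuation of $u_t$ around its mean, and the step size damps that fluctuation. The next lemma makes this precise.

\begin{lemma}[Descent without a cross term]\label{lem:descent}
Let $0<\alpha\le1\le\lambda$ with $\lambda>\alpha$, and put $\lambda'=\lambda^2/(\lambda-\alpha)$. Under Assumption~\ref{ass:smooth}, if $0<\eta_t\le\alpha/\beta$, then
\[
\E[\cL(\theta_{t+1})\mid\theta_t]\le\cL(\theta_t)-\frac{\eta_t}{2}\big(\|g_{\star,t}\|^2-\lambda\cB-\lambda'\cV\big).
\]
\end{lemma}

For example, with $\eta_t\le1/(2\beta)$ and $\lambda=1$ the penalty is $\cB+2\cV$, in place of $(\sqrt\cB+2\sqrt\cV)^2$.

\begin{theorem}[Sharp trajectory bound]\label{thm:traj}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:cover} hold, with $\alpha,\lambda,\lambda'$ and all $\eta_t$ as in Lemma~\ref{lem:descent}. If $\delta=1-\lambda\rho-\lambda'\omega>0$, then for every $T\ge1$,
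\[
\frac{\sum_{t<T}\eta_t\E\|g_{\star,t}\|^2}{\Lambda_T}\le\frac{2\Delta_0}{\delta\Lambda_T}+\frac{\sum_{t<T}\eta_t(\lambda b_t^2+\lambda'\varsigma_t^2)}{\delta\Lambda_T}.
\]
If also $\|\nabla\cL\|^2\ge2\mu(\cL-\inf\cL)$, then $\Delta_{t+1}\le(1-\mu\delta\eta_t)\Delta_t+\eta_t(\lambda b_t^2+\lambda'\varsigma_t^2)/2$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Thresholds.} If $\rho+\omega<1$, then $\delta>0$ for $\lambda=1$ and every $\alpha<1-\omega/(1-\rho)$. If $\rho+2\sqrt\omega<1$, then $\delta>0$ for $\alpha=1$ and some $\lambda$.
\item \textbf{Optimality.} Let $\gamma>0$ satisfy $(1-\rho-\omega)\gamma^2<b^2+\varsigma^2$. There is an instance satisfying both assumptions with $b_t=b$ and $\varsigma_t=\varsigma$ in which $\|g_{\star,t}\|=\gamma$ for all $t$, whatever the step sizes.
\end{enumerate}
\end{theorem}

For $\lambda=1$ and $\alpha\to0$, the floor in the theorem tends to $(b^2+\varsigma^2)/(1-\rho-\omega)$. By (ii), no smaller floor is valid, and no finite floor is valid when $\rho+\omega>1$.

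The new threshold also reduces the target batch size needed for a guarantee. When $\omega=\omega_1/m$, the condition of~\cite{hu} requires $m>4\omega_1/(1-\sqrt\rho)^2$, and ours requires $m>\omega_1/(1-\rho)$. The ratio is $4(1+\sqrt\rho)/(1-\sqrt\rho)$, which is unbounded as $\rho\to1$. Table~\ref{tab} collects the comparisons.

\begin{table}[ht]
\centering
\caption{Guarantees for the same projected update. The subset rows take $k=n/2$ and Assumption~\ref{ass:sg}. The last row allows a suitable constant step size.}\label{tab}
\small
\begin{tabular}{lcc}
\toprule
 & Hu et al.~\cite{hu} & This work\\
\midrule
Excess error, any closed set & $4\cV+4\sqrt{\cB\cV}$ & $\cV+\min\{\cV,\cN\}+2\sqrt{\cN\cR}$\\
Subsets, $\|g_i\|\le G$ & $O(G\sigma P\sqrt{n/m})$ & $2G\sigma\sqrt{P/m}$\\
Subsets, Gaussian $g_i$ & $O(\sigma\sqrt{\cB Pn/m}+\sigma^2Pn/m)$ & $O(\sigma^2\sqrt{Pnd}/m)$\\
Convergence condition & $\sqrt\rho+2\sqrt\omega<1$ & $\rho+\omega<1$\\
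\bottomrule
\end{tabular}
\end{table}

\begin{quote}
\textbf{Takeaway:} The excess error exceeds $2\cV$ only if the feasible set is non-convex \emph{and} its relative position reveals the noise. With small steps even this cost disappears, and convergence is governed by $\cB+\cV$.
\end{quote}

\section{Discussion}

\subsection{The Price of a Finer Partition}
For equal groups, Theorem~\ref{thm:subset}(iii) shows that the worst-case excess error grows like $\sqrt P$, although the exposed variance $P(n-1)\sigma^2/m$ grows like $P$. Once $m\ge n\sigma^2/\tau^2$, its order is $\sigma^2\sqrt{Pnd}/m$. Up to constants, this is the geometric mean of the exposed variance and the total noise variance $d\sigma^2/m$. In particular, no bound $\cE\le C\cV$ with a universal $C$ holds for subset updates, even for Gaussian data.

\subsection{Scope}
As in~\cite{hu}, the results concern the exact projection used as a gradient step. They do not cover top-$k$ scoring or adaptive optimizers. The extremal instances in Theorems~\ref{thm:main} and~\ref{thm:traj} use $m=1$. They rule out better bounds in terms of the stated quantities, but not refinements that use more information. The lower bound of Theorem~\ref{thm:subset} is for $k=n/2$, and we do not claim that the dependence on $n/k$ is optimal.

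\section{Conclusion}
We determined the exact worst-case error of a noisy projection in terms of its bias, exposed variance, convexity gap and revealed variance. For subset updates we obtained mismatch-free bounds with a matching lower bound. For the training trajectory we obtained the optimal coverage threshold and small-step floor.

\appendix
\section{Omitted Details from Section~\ref{sec:main}}\label{app}

We prove the results in the order in which they were stated. We drop the index $t$ and write $g=g_\star$ and $y=g+\xi$. Let $u^\dagger$ be a point of $U$ nearest to $g$, chosen as a function of the training batch. Given that batch, $\xi$ and $\zeta$ have mean zero. Expanding $\|u-y\|^2\le\|u^\dagger-y\|^2$ and using $u-u^\dagger\in D$ gives
\begin{equation}\label{eq:basic}
\|u-g\|^2-\|u^\dagger-g\|^2\le2\ip{u-u^\dagger}{\xi}=2\ip{u-u^\dagger}{\zeta}.
\end{equation}

\subsection{One-Step Analysis: General Feasible Sets}

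\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $y'=g+\zeta$. As in~\cite{hu}, we first discard the noise orthogonal to $D$. Since $y-y'\perp D$, the difference $\|x-y\|^2-\|x-y'\|^2$ is constant over $x\in K$. Hence $u$ is also a point of $U$ nearest to $y'$, and $v:=\Proj_Ky=\Proj_Ky'$. For the same reason $\cN=\E Q$, where $Q=\|u-y'\|^2-\|v-y'\|^2\ge0$. Comparison with $u^\dagger$ gives
\begin{equation}\label{eq:residual}
\E\|u-y'\|^2\le\E\|u^\dagger-g-\zeta\|^2=\cB+\cV .
\end{equation}
Thus $\cN\le\cB+\cV$. Jensen's inequality gives $\cR\le\cV$.

\emph{The jump.} The projection onto the convex set $K$ satisfies
\begin{equation}\label{eq:pyth}
\|v-y'\|^2+\|x-v\|^2\le\|x-y'\|^2\qquad(x\in K).
\end{equation}
Taking $x=u$ shows $\|u-v\|^2\le Q$. The vector $u-v=(u-y)-\Proj_{K-y}(0)$ is $\mathcal X$-measurable. Therefore
\begin{equation}\label{eq:jump}
\E\ip{u-v}{\zeta}=\E\ip{u-v}{\E[\zeta\mid\mathcal X]}\le\sqrt{\cN\cR}.
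\end{equation}

\emph{First bound.} Taking $x=u^\dagger$ in \eqref{eq:pyth} and expanding, as in~\cite{bellec}, gives
\[
\|v-g\|^2-\|u^\dagger-g\|^2\le2\ip{v-u^\dagger}{\zeta}-\|v-u^\dagger\|^2\le\|\zeta\|^2 .
\]
Expanding $Q$ gives the identity $\|u-g\|^2-\|v-g\|^2=Q+2\ip{u-v}{\zeta}$. Adding the two and using \eqref{eq:jump}, we obtain $\cE\le\cV+\cN+2\sqrt{\cN\cR}$.

\emph{Second bound.} Let $v^\dagger=\Proj_Kg$, and write $u-u^\dagger=(u-v)+(v-v^\dagger)+(v^\dagger-u^\dagger)$ in \eqref{eq:basic}. The first part is controlled by \eqref{eq:jump}. The second has norm at most $\|\zeta\|$, because $\Proj_K$ is $1$-Lipschitz. The third is a square-integrable function of the training batch, so its inner product with $\zeta$ has mean zero. Hence $\cE\le2\cV+2\sqrt{\cN\cR}$. The two bounds together give \eqref{eq:main}.

\emph{Part (i).} Let $g=0$ and $a=\sqrt{V-R}$. Let $\xi=(\epsilon_1\sqrt R,\epsilon_2a,0,0)$ with independent uniform signs $\epsilon_1,\epsilon_2$, except that we fix $\epsilon_1=1$ if $R=0$. Suppose first that $N>0$. Define
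\[
Z=\{(\pm\sqrt R,(2j+1)a,0):j\in\mathbb Z\},\qquad W=\{x\in\R^3:\dist(x,Z)^2\ge N\},
\]
and let $U=W\times\{\ell\}$ with $\ell^2=B-(N-V)_+\ge0$. The set $W$ contains $\{|x_3|\ge\sqrt N\}$. So $K=\R^3\times\{\ell\}$, $\zeta=\xi$ and $\cV=V$.

For $x\in W$, one of the two points $z=\pm(\sqrt R,a,0)\in Z$ has $\ip xz\ge0$. Then $N\le\|x-z\|^2\le\|x\|^2+V$. Also $\sqrt{(N-V)_+}\,e_3\in W$. Hence $\dist(0,W)^2=(N-V)_+$ and $\cB=B$.

The first three coordinates of $y=\xi$ form a point of $Z$, so $\dist(y,U)^2\ge N+\ell^2$. This distance is attained by
\[
u=\big(\epsilon_1(\sqrt R+\sqrt N),\ \epsilon_2a,\ 0,\ \ell\big),
\]
which is feasible because its first coordinate is at distance at least $\sqrt N$ from $\pm\sqrt R$. We select this point. Since $\dist(y,K)^2=\ell^2$, we have $\cN=N$.

By the periodicity of $Z$, the set $U-y$ depends only on $\epsilon_1$. The residual is $u-y=(\epsilon_1\sqrt N,0,0,\ell)$. So $\mathcal X=\sigma(\epsilon_1)$ and $\cR=R$. Finally,
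\[
\cE=(\sqrt R+\sqrt N)^2+V-R-(N-V)_+=V+\min\{V,N\}+2\sqrt{NR}.
\]

If $N=0$, take $W=[-\sqrt R,\sqrt R]\times\R^2$ instead. Then $U$ is convex, $u=\xi+\ell e_4$, and again $\mathcal X=\sigma(\epsilon_1)$. The four quantities have the required values, and $\cE=V$.

\emph{Part (ii).} Substituting $\cN\le\cB+\cV$ and $\cR\le\cV$ into \eqref{eq:main} gives
\[
\MSE(u)\le\cB+2\cV+2\sqrt{(\cB+\cV)\cV}=(\sqrt{\cB+\cV}+\sqrt\cV)^2 .
\]
Part (i) with $N=B+V$ and $R=V$ gives equality.

For the last claim, the case $V=0$ is trivial. For $V>0$, let $g=0$ and $\xi=\epsilon_1\sqrt Ve_1$. Let $g_i$ be uniform on $\{\sqrt Be_2,re_1,-re_1\}$, where $\sqrt{B+V}<r<\sqrt{B+V}+\sqrt V$. When all three points occur in the batch, the oracle is $\sqrt Be_2$ and the update is $\epsilon_1re_1$. So $(\cB,\cV,\MSE)\to(B,V,r^2)$ as $n\to\infty$. Now let $r$ increase to its upper limit.
\end{proof}

\paragraph{Conditioning with a Gaussian component.} We use the following construction twice. Realize $g_i=a_i+z_i$, and let bars denote averages over $i$. For a centered noise $\chi$ independent of $(a_i,z_i)_{i\le n}$, set
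\[
\mathcal Y=\sigma\big((a_i,z_i-\bar z)_{i\le n},\ \chi-\bar z\big),\qquad\hat\chi=\E[\chi\mid\mathcal Y].
\]
All the vectors $g_i-\chi$ and $g_i-\bar g$ are $\mathcal Y$-measurable. The Gaussian mean $\bar z\sim N(0,\Gamma/n)$ is independent of the residuals $z_i-\bar z$. Consequently,
\begin{equation}\label{eq:mask}
\hat\chi=\E[\chi\mid\chi-\bar z],\quad\text{and $\hat\chi$ is independent of }(g_i-\bar g)_{i\le n}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:revealed}]
Take $\chi=\xi$. By hypothesis $\mathcal X\subseteq\mathcal Y$, and $D$ is $\mathcal X$-measurable. So $\cR\le\E\|\Proj_D\hat\chi\|^2\le\E\|\hat\chi\|^2$.

We now argue as in~\cite{rz}. Let $L$ be the relative entropy of the conditional law of $\xi$ given $\xi-\bar z$ with respect to the law of $\xi$. The Donsker--Varadhan inequality and Assumption~\ref{ass:sg} give $\ip{v}{\hat\chi}\le L+\sigma^2\|v\|^2/(2m)$ for all $v$. Optimizing over $v$ yields $\|\hat\chi\|^2\le2\sigma^2L/m$. The mean of $L$ is a mutual information, and
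\[
\E L=I(\xi;\xi-\bar z)\le\E\,\mathrm{KL}\big(N(\xi,\Gamma/n)\,\|\,N(0,\Gamma/n)\big)=\frac{n\tr(\Gamma^{-1}\Sigma_\star)}{2m}.
\]
This proves the bound on $\cR$. The rate follows from \eqref{eq:main}, since $\cV\le\tr(\Sigma_\star)/m$ and $\cN\le\cB+\cV$.
\end{proof}

\subsection{Subset Updates: Upper Bounds}
The feasible set is a product, so the projection acts group by group and $\cE$ is the sum of the groups' excess errors. It therefore suffices to prove Theorem~\ref{thm:subset} for $P=1$. We drop the group index.

\begin{lemma}[{van Handel \cite[Theorem~1.1]{vh}}]\label{lem:vh}
There is a universal constant $c_0\ge1$ with the following property. Let $X\in\R^d$ be centered, with $\Pr(|\ip vX|>x)\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$. Then $\E F(X)\le\E F(c_0Z)$ for every convex $F:\R^d\to\R$, where $Z\sim N(0,I)$.
\end{lemma}

As in~\cite{hansen}, consider the convex function
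\[
h(x)=\max_{v\in U}\{2\ip vx-\|v\|^2\}=\|x\|^2-\dist(x,U)^2 .
\]
If $u_x$ is a point of $U$ nearest to $x$, then it attains this maximum. It follows that
\begin{align}
h(x')&\ge h(x)+2\ip{u_x}{x'-x}\quad\text{for all }x',\label{eq:subgrad}\\
\cE&=\E\big[h(g)-h(y)+2\ip{u}{y-g}\big].\label{eq:bregman}
\end{align}
Every feasible point has the form
\begin{equation}\label{eq:coef}
\bar g+\sum_ic_i(g_i-\bar g),\qquad c_i=\frac{1\{i\in S\}}k-\frac1n,\qquad\sum_ic_i=0,\qquad\sum_ic_i^2=\frac1k-\frac1n .
\end{equation}
If $X$ is centered and independent of $(g_i-\bar g)_i$, then $\E\sum_i\ip{g_i-\bar g}{X}^2=(n-1)\tr(\Str\Cov X)$. So, for a subset $S$ chosen in any random way, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E\sum_ic_i\ip{g_i-\bar g}{X}\le\sqrt{(n/k-1)\tr(\Str\Cov X)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:subset}(i)]
By \eqref{eq:basic}, $\cE\le2\E\ip{u-\bar g}{\xi}$. Apply \eqref{eq:cs} with $X=\xi$.
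\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}(ii)]
\emph{Reduction to Gaussian noise.} Let $s=2c_0\sigma/\sqrt m$, and let $\chi\sim N(0,s^2I)$ be independent of everything else. Let $u'$ be a point of $U$ nearest to $g+\chi$, with ties broken by a fixed order on subsets.

By \eqref{eq:subgrad}, $2\ip u\xi\le h(g+2\xi)-h(y)$. By Jensen's inequality, $\E h(y)\ge\E h(g)$. Inserting both in \eqref{eq:bregman} gives the first inequality in
\[
\cE\le\E[h(g+2\xi)-h(g)]\le\E[h(g+\chi)-h(g)]\le2\E\ip{u'}{\chi}.
\]
The second is Lemma~\ref{lem:vh} applied given the training batch. Its tail condition holds for $\sqrt m\,\xi/\sigma$ by Chernoff's bound. The third is \eqref{eq:subgrad}.

Put $w=u'-\bar g$, so that $\E\ip{u'}{\chi}=\E\ip w\chi$. Since $2s^2=8c_0^2\sigma^2/m$, it remains to show that
\begin{equation}\label{eq:goal}
\E\ip w\chi\le s^2\sqrt{n(n/k-1)J}.
\end{equation}
The subset defining $u'$ is a function of $(g_i-\chi)_{i\le n}$. By \eqref{eq:coef}, so is $w$.

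\emph{The case \eqref{eq:J1}.} The vector $w$ is $\mathcal Y$-measurable, so $\E\ip w\chi=\E\ip w{\hat\chi}$. By \eqref{eq:mask} and Gaussian conditioning,
\[
\Cov\hat\chi=s^4(s^2I+\Gamma/n)^{-1}\preceq ns^4\big(\Gamma+\tfrac{n\sigma^2}{m}I\big)^{-1}.
\]
Now \eqref{eq:cs} with $X=\hat\chi$ gives \eqref{eq:goal}.

\emph{The case \eqref{eq:J2}.} Assume $J<\infty$. Let $\psi_j=\nabla\log f(g_j)$ and $\Psi=\sum_j\psi_j$. If a $C^1$ function and its gradient are both integrable, then the gradient integrates to zero. Applied to $f$, this gives $\E\psi_j=0$.

The joint density of $\chi$ and $(g_j-\chi)_j$ at $(v,x_1,\dots,x_n)$ is proportional to $e^{-\|v\|^2/(2s^2)}\prod_jf(x_j+v)$. By Fubini's theorem, for almost every $x$ this function and its gradient in $v$ are integrable in $v$. The same fact then gives Tweedie's identity
\[
\E\big[\chi-s^2\Psi\,\big|\,(g_j-\chi)_j\big]=0 .
\]
Since $\sum_ic_i=0$, we obtain
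\[
\E\ip w\chi=s^2\E\ip w\Psi=s^2\E\sum_ic_iT_i,\qquad T_i=\ip{g_i-\gtr}{\Psi}-\E\ip{g_1-\gtr}{\psi_1}.
\]
Given $g_i$, the terms $\ip{g_i-\gtr}{\psi_j}$ with $j\ne i$ are independent and centered. Hence
\[
\E T_i^2=\Var\ip{g_1-\gtr}{\psi_1}+(n-1)\tr(\Str\E\psi_1\psi_1^\top)\le nJ .
\]
Cauchy--Schwarz gives $\E\sum_ic_iT_i\le\sqrt{(1/k-1/n)\,n^2J}$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Subset Updates: The Lower Bound}
The upper bound in Theorem~\ref{thm:subset}(iii) follows from parts (i) and (ii) with $J\le d$. For the lower bound, translate so that $\gtr=0$, and put $\nu=\tau/\sqrt n$. Since $k=n/2$,
\[
U=\bar g+W,\qquad W=\Big\{w_\epsilon=\frac1n\sum_i\epsilon_ig_i:\ \epsilon\in\{\pm1\}^n,\ \sum_i\epsilon_i=0\Big\}.
\]
Here $\bar g\sim N(0,\nu^2I)$ is independent of $W$.

For fixed $x\ne0$, the nearest points of $U$ and of $W$ are almost surely unique, because a tie is a nontrivial polynomial equation in the $g_i$. By orthogonal invariance there are functions $a$ and $a_0$ with
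\[
\E\Proj_Ux=a(\|x\|)\frac{x}{\|x\|},\qquad\E\Proj_Wx=a_0(\|x\|)\frac x{\|x\|}.
\]
Adding two instances of \eqref{eq:subgrad} shows that nearest-point maps are monotone: $\ip{u_x-u_{x'}}{x-x'}\ge0$. Taking $x$ and $x'$ on a line through the origin shows that $a$ and $a_0$ are nonnegative and nondecreasing on $(0,\infty)$.

The main step shows that a displacement of the typical size of $\bar g$ moves the selected point of $W$ by order $\tau$ in the direction of that displacement.

\begin{lemma}\label{lem:response}
There is a universal $c_2>0$ such that $a_0(\nu\sqrt d/2)\ge c_2\tau$ for all even $n\ge2$ and all $d\ge n$.
\end{lemma}

\begin{proof}
By scaling take $\tau=1$, and put $t_0=\frac12\sqrt{d/n}\ge\frac12$. Let $v\in\R^n$ collect the first coordinates of the $g_i$. Let $F$ be the $(d-1)\times n$ matrix of the remaining coordinates, and let $A=F^\top F-(d-1)I$. The covariance estimation bound \cite[Theorem~4.7.1]{versh} gives $\E\|A\|_{\mathrm{op}}\le C(\sqrt{n(d-1)}+n)\le C_1\sqrt{nd}$ with universal constants.

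Put $M_\epsilon=\ip v\epsilon/n$. Then $\|w_\epsilon-te_1\|^2=(M_\epsilon-t)^2+\epsilon^\top A\epsilon/n^2+(d-1)/n$. So the point of $W$ nearest to $te_1$ attains the maximum in
\[
\varphi(t)=\E\max_\epsilon\big\{2tM_\epsilon-M_\epsilon^2-\epsilon^\top A\epsilon/n^2\big\},
\]
where $\epsilon$ ranges over balanced sign vectors. Using the maximizer at $t_0$ as a competitor at $0$ gives
\begin{equation}\label{eq:phi}
2t_0a_0(t_0)\ge\varphi(t_0)-\varphi(0).
\end{equation}
Let $\epsilon^\circ$ be a balanced minimizer of $\epsilon^\top A\epsilon$, chosen as a function of $A$. Then $\varphi(0)\le-\E[\epsilon^{\circ\top}A\epsilon^\circ]/n^2$.

We next build a competitor at $t_0$. Pair the positive and negative coordinates of $\epsilon^\circ$ in increasing order. This writes $\epsilon^\circ=\sum_{l=1}^{n/2}b_l$, where the vectors $b_l=e_{i_l}-e_{j_l}$ have disjoint supports. The variables $Y_l=\ip v{b_l}$ are i.i.d.\ $N(0,2)$ and independent of $A$.

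For a threshold $L$, let $p_0=\Pr(Y_1\le-L)$ and $\kappa=\E[|Y_1|1\{Y_1\le-L\}]\ge Lp_0$. Fix a universal $L\ge16C_1+2$ large enough that $\kappa\le\frac12$. Let $f_l=-1$ if $Y_l\le-L$ and $f_l=1$ otherwise, and put $\epsilon'=\sum_lf_lb_l$. This vector is balanced. The variable $M_{\epsilon'}=\frac1n\sum_lf_lY_l$ has mean $\kappa$ and variance at most $1/n$.

The $f_l$ are independent with mean $1-2p_0$, and they are independent of $A$. Hence
\[
\E[\epsilon'^\top A\epsilon'\mid A]-\epsilon^{\circ\top}A\epsilon^\circ
=-4p_0(1-p_0)\Big(\epsilon^{\circ\top}A\epsilon^\circ-\sum_lb_l^\top Ab_l\Big)\le8p_0n\|A\|_{\mathrm{op}} .
\]
Combining these estimates and using $\kappa\le t_0$,
\[
\varphi(t_0)-\varphi(0)\ge2t_0\kappa-\kappa^2-\frac1n-16C_1p_0t_0\ge(L-16C_1)p_0t_0-\frac1n\ge2p_0t_0-\frac1n .
\]
By \eqref{eq:phi}, $a_0(t_0)\ge p_0-1/\sqrt{nd}$. This is at least $p_0/2$ for all but finitely many pairs $(n,d)$.

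For each remaining pair, $a_0(t_0)>0$. Indeed, $W=-W$ forces the point nearest to $t_0e_1$ to have a nonnegative first coordinate, and that coordinate is almost surely nonzero. Let $c_2$ be the minimum of $p_0/2$ and these finitely many values.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:subset}(iii)]
Put $s=\sigma/\sqrt m$ and rotate so that $g=re_1$. The hypothesis reads $s\sqrt d\le r\le\sqrt{d(s^2+\nu^2)}$. For $Z=(Z_1,Z_\perp)\sim N(0,I_d)$, let
\[
\mathcal A=\{1\le Z_1\le2,\ d/4\le\|Z_\perp\|^2\le4d\}.
\]
Its probability is positive for each $d\ge2$ and has a positive limit as $d\to\infty$. So $\Pr(\mathcal A)\ge c_1$ for a universal $c_1>0$.

\emph{From $\cE$ to $a$.} Let $H(x)=\E h(x)$, which depends only on $\|x\|$. Let $y^\circ=ry/\|y\|$, so that $H(g)=H(y^\circ)$. Average \eqref{eq:subgrad} over the training batch with $x=y$ and $x'=y^\circ$, and insert the result in \eqref{eq:bregman}. This gives
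\[
\cE\ge2r\,\E\big[a(\|y\|)(1-\cos\vartheta)\big],
\]
where $\vartheta$ is the angle between $y$ and $g$. Write $y=re_1+sZ$. On $\mathcal A$ we have $r\le\|y\|\le5r$ and $1-\cos\vartheta\ge\frac12\sin^2\vartheta\ge s^2d/(200r^2)$. The integrand is nonnegative everywhere, so
\begin{equation}\label{eq:Ea}
\cE\ge\frac{c_1}{100}\,s^2d\,\frac{a(r)}r .
\end{equation}

\emph{From $a$ to $a_0$.} Let $x=re_1-\bar g$, and now write $x=re_1+\nu Z$. We have $\Proj_U(re_1)=\bar g+\Proj_Wx$, and $x$ is independent of $W$. Given $|x_1|$ and $x_\perp$, the sign of $x_1$ has mean $\tanh(r|x_1|/\nu^2)$. Therefore
\[
a(r)=\E\Big[a_0(\|x\|)\frac{x_1}{\|x\|}\Big]=\E\Big[a_0(\|x\|)\frac{|x_1|}{\|x\|}\tanh\frac{r|x_1|}{\nu^2}\Big].
\]
The last integrand is nonnegative. On $\mathcal A$ we have $\nu\sqrt d/2\le\|x\|\le r+4\nu\sqrt d$ and $x_1\ge r+\nu$. Since $\tanh z\ge z/(1+z)$ for $z\ge0$, on $\mathcal A$ we also have $x_1\tanh(rx_1/\nu^2)\ge(r+\nu)\tanh(r/\nu)\ge r$. Lemma~\ref{lem:response} now gives
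\[
\frac{a(r)}r\ge\frac{c_1c_2\tau}{r+4\nu\sqrt d}\ge\frac{c_1c_2\tau}{5\sqrt{d(s^2+\nu^2)}} .
\]
With \eqref{eq:Ea}, this yields $\cE\ge c\sqrt d\min\{\tau s,\ s^2\tau/\nu\}=c\sqrt d\min\{\tau\sigma/\sqrt m,\ \sigma^2\sqrt n/m\}$.
\end{proof}

\subsection{Trajectory Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Condition on $\theta_t$ and write $u=g+\zeta+e$. Put $x^2=\E\|e-\E e\|^2$ with $x\ge0$. By \eqref{eq:residual}, $\|\E e\|^2+x^2\le\cB+\cV$. Also $\E u=g+\E e$, and Minkowski's inequality gives $\E\|u-\E u\|^2\le(x+\sqrt\cV)^2$. Smoothness and $\beta\eta_t\le\alpha\le1$ yield
\begin{align*}
\frac2{\eta_t}\big(\E\cL(\theta_{t+1})-\cL(\theta_t)\big)
&\le-2\ip g{\E u}+\|\E u\|^2+\alpha(x+\sqrt\cV)^2\\
&=-\|g\|^2+\|\E e\|^2+\alpha(x+\sqrt\cV)^2 .
\end{align*}
By Young's inequality, $\alpha(x+\sqrt\cV)^2\le\lambda x^2+\frac{\alpha\lambda}{\lambda-\alpha}\cV$. Since $\lambda\ge1$, the last two terms of the display sum to at most
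\[
\lambda(\cB+\cV)+\frac{\alpha\lambda}{\lambda-\alpha}\cV=\lambda\cB+\lambda'\cV .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Lemma~\ref{lem:descent} and Assumption~\ref{ass:cover} give
\[
\Delta_{t+1}\le\Delta_t-\frac{\delta\eta_t}2\E\|g_{\star,t}\|^2+\frac{\eta_t}2(\lambda b_t^2+\lambda'\varsigma_t^2).
\]
Summing over $t<T$ and using $\Delta_T\ge0$ proves the first bound. Substituting $\E\|g_{\star,t}\|^2\ge2\mu\Delta_t$ proves the recursion.

\emph{Part (i).} For $\lambda=1$ we have $\delta=1-\rho-\omega/(1-\alpha)$, which gives the first claim. For $\alpha=1$,
\[
\inf_{\lambda>1}(\lambda\rho+\lambda'\omega)=\inf_{\lambda>1}\Big(\lambda(\rho+\omega)+\frac{\lambda\omega}{\lambda-1}\Big)=(\sqrt{\rho+\omega}+\sqrt\omega)^2 .
\]
This is less than $1$ exactly when $\rho+2\sqrt\omega<1$.

\emph{Part (ii).} Let $B=\rho\gamma^2+b^2$ and $V=\omega\gamma^2+\varsigma^2$, so that $B+V>\gamma^2$. Work in $\R^3$ with $m=1$. For a uniform sign $z$, let the per-sample target loss be $\frac\beta2\ip\theta{e_1}^2+z\sqrt V\ip\theta{e_2}$. Then $\cL(\theta)=\frac\beta2\ip\theta{e_1}^2$. Start at $\theta_0=(\gamma/\beta)e_1$, and at every step use
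\[
U_t=\{\gamma e_1+\sqrt Be_3,\ \sqrt Ve_2,\ -\sqrt Ve_2\}.
\]
Suppose $g_{\star,t}=\gamma e_1$. Then $\cB\le B$ and $\cV\le V$, so Assumption~\ref{ass:cover} holds at step $t$. The noisy gradient is $\gamma e_1+z\sqrt Ve_2$. Its squared distances to $\gamma e_1+\sqrt Be_3$, $z\sqrt Ve_2$ and $-z\sqrt Ve_2$ are $B+V$, $\gamma^2$ and $\gamma^2+4V$. Hence $u_t=z\sqrt Ve_2$, and the first coordinate of the iterate does not change. By induction, $g_{\star,t}=\gamma e_1$ for all $t$.
\end{proof}

\end{document}
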